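\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\P{\mathbb P}
\def\E{\mathbb E}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\centerline{\bf ON AN ELEMENTARY PROOF OF A CHARACTERIZATION}
\centerline{\bf OF THE PARETO DISTRIBUTION}
\centerline{\bf USED IN GOODNESS-OF-FIT TESTING}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Among continuous laws, only the Pareto laws give the ratio of the two largest
observations the same distribution as a single observation. We prove this by
one integration and one application of the Cauchy--Schwarz inequality. No
density, ageing condition or theorem on functional equations is needed. The
projections of the related integral and Kolmogorov-type statistics are obtained
as a by-product.
\end{abstract}

\noindent{\bf Key words:} characterization; order statistics; Pareto
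distribution; integrated Cauchy functional equation.

\noindent{\bf MSC:} 62E10, 62G30, 62G10.

\section{Introduction}

Throughout, $\cal P$ stands for the Pareto family, which consists of the
distribution functions (d.f.'s)
\[
F(x)=1-x^{-\lambda},\qquad x\ge1,\quad \lambda>0 .
\]
One way to test the hypothesis $H_0:F\in{\cal P}$ is to compare the empirical
d.f.'s of two statistics whose laws agree only under $H_0$. Such tests were
built in \cite{OJM} and \cite{Vol}; a survey is given in \cite{Survey}.
Volkova \cite[Theorem 1]{Vol} compares one observation with the ratio
\[
R=X_{(k,k)}/X_{(k-1,k)},
\]
where $X_{(1,k)}\le\ldots\le X_{(k,k)}$ is the ordered sample. Our purpose is
a short and self-contained proof of her characterization.

The proof in \cite{Vol} takes logarithms and quotes a theorem of Ahsanullah
\cite{Ah}, which requires $\ln X_1$ to be new better, or new worse, than used
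(NBU or NWU). In terms of $S=1-F$ this means that
\begin{equation}\label{nbu}
S(xy)-S(x)S(y)\ \text{ does not change sign on } x,y\ge1 .
\end{equation}
The class $\cal F$ of \cite{Vol} is printed with $F$ in place of $S$. In that
form it contains every d.f.\ on $[1,\infty)$, because
$F(xy)\ge F(x)\ge F(x)F(y)$. To cover both readings one has to do without
\eqref{nbu}.

It is known that this is possible. For $k=2$ the result is due to Puri and
Rubin \cite{PR}; see also \cite{Sta}, \cite{RS96}. General $k$ was considered
by Rossberg \cite{Ros}, and the unrestricted statement follows from the theorem
of Lau and Rao \cite{LR}, which describes all non-negative locally integrable
solutions of $f(x)=\int_0^\infty f(x+y)\,\mu(dy)$. Later proofs of that theorem
rest on real-variable arguments \cite{RL}, on de Finetti's theorem \cite{ARS},
or on an inequality for exchangeable variables \cite{RS91}. We use none of
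these results.

\begin{theorem}\label{main}
Let $k\ge2$, and let $X_1,\ldots,X_k$ be independent positive random variables
with a common continuous d.f.\ $F$. Then $R$ has the same law as $X_1$ if and
only if $F\in\cal P$.
\end{theorem}

This contains Theorem 1 of \cite{Vol}, since we have only dropped assumptions:
absolute continuity, membership of $\cal F$, and boundedness. (The last can
only be meant from below, as Pareto variables are unbounded above.)

\begin{proof}
Put $M=\max(X_1,\ldots,X_{k-1})$. For $t\ge1$ the event $\{R>t\}$ is the
disjoint union of the $k$ events $\{X_i>t\max_{j\ne i}X_j\}$, so
\begin{equation}\label{tail}
\P(R>t)=k\,\E S(tM).
\end{equation}
Ties have probability zero, hence $R>1$ a.s.\ and $k\,\E S(M)=1$. If
$F\in\cal P$, then $S(tM)=S(t)S(M)$, and \eqref{tail} gives $\P(R>t)=S(t)$.

Conversely, let $R$ and $X_1$ have the same law. Then $X_1>1$ and $M>1$ a.s.,
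so $k\,\E M^{-\lambda}$ decreases continuously from $k$ to $0$ as $\lambda$
runs over $[0,\infty)$. It equals $1$ at some $\lambda>0$. Replacing each $X_i$
by $X_i^\lambda$ affects neither the hypothesis nor the conclusion, so we may
assume $k\,\E M^{-1}=1$. We can therefore define a random variable $V>1$ by
\[
\P(V\in dv)=kv^{-1}\,\P(M\in dv),\qquad\text{and then}\quad \E V=k .
\]
Put $h(t)=tS(t)$ for $t\ge1$. Equation \eqref{tail} becomes
\begin{equation}\label{mean}
S(t)=\E\,[VS(tV)],\qquad\text{that is,}\qquad h(t)=\E h(tV),\quad t\ge1 .
\end{equation}

\emph{Step 1: $h$ is bounded.} Integrating the first form of \eqref{mean} over
$[1,x]$ gives $\int_1^xS(u)\,du=\E\int_V^{xV}S(u)\,du$, which rearranges to
\[
\E\int_x^{xV}S(u)\,du=\E\int_1^VS(u)\,du\le \E V=k,\qquad x\ge1 .
\]
Fix $a>1$ with $p=\P(V>a)>0$. As $S$ is non-increasing, the left side is at
least $p(a-1)xS(ax)=p(1-1/a)h(ax)$. Since also $h\le a$ on $[1,a]$, we have
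$0\le h\le C$ for a constant $C$.

\emph{Step 2: $h(V)=1$ a.s.} By \eqref{mean}, $\E h(V)=h(1)=1$. Let $\sigma^2$
be the variance of $h(V)$. Take independent copies $V_1,\ldots,V_n$ of $V$ and
put $Z=h(V_1\cdots V_n)$. Using \eqref{mean} to integrate out all factors but
the $i$-th, we get $\E(Z\mid V_i)=h(V_i)$, and so
$\E[Z(h(V_i)-1)]=\sigma^2$. By the Cauchy--Schwarz inequality and independence,
\[
n\sigma^2=\E\Big[Z\sum_{i=1}^n\big(h(V_i)-1\big)\Big]\le C\sigma\sqrt n .
\]
As $n$ is arbitrary, $\sigma=0$.

Thus the set $A=\{x\ge1:S(x)\ne1/x\}$ is null for the law of $V$, hence for
that of $M$, and $\P(X_1\in A)^{k-1}\le\P(M\in A)=0$. So $1/X_1=S(X_1)$ a.s.
But $S(X_1)$ is uniform on $(0,1)$ because $F$ is continuous. Therefore
$\P(X_1>x)=1/x$ for all $x\ge1$.
\end{proof}

The individual devices are classical. The change of measure and the integration
in Step 1 are familiar from renewal theory \cite[Ch.~XI]{Fel} and from work on
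the Lau--Rao equation \cite{RL}. Step 2 proves a special case of the
Choquet--Deny theorem \cite{CD}. The idea of using the symmetry of the factors
for that purpose is found in \cite{ARS}, \cite{SZ} and, closest to our
argument, \cite{RS91}. The estimate itself amounts to Hoeffding's lower bound
\cite{Hoe} for the variance of a symmetric statistic through its projection.

The saving comes from not solving the functional equation. Monotonicity of $S$
reduces the problem at once to a bounded function. Moreover, the law of $V$ is
built from $F$ itself, so it is enough to know $h$ at the single random point
$V$; the uniformity of $S(X_1)$ then identifies $F$. We never have to study the
periods of $h$, determine the support of $F$, or treat a lattice case. No
representation theorem, martingale limit or complex variable enters.

\begin{remark}
The same ending also applies to the restricted theorem, in which \eqref{nbu} is
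assumed, and there it replaces the appeal to Cauchy's equation. Start with the
sign argument of \cite{Ah}. If $R$ and $X_1$ have the same law, then
$\E[S(tM)-S(t)S(M)]=0$ by \eqref{tail}. By \eqref{nbu} and continuity,
$S(tx)=S(t)S(x)$ for all $t\ge1$ and all $x$ in the support of $M$, which is
that of $X_1$. For such $x$ with $0<S(x)<1$ we get $S(x^n)=S(x)^n$, and
monotonicity gives $\ln S(x)/\ln x=\lim_{t\to\infty}\ln S(t)/\ln t$. This
number $-\lambda<0$ does not depend on $x$. Hence $X_1^{-\lambda}=S(X_1)$ a.s.,
so $X_1^{-\lambda}$ is uniform.
\end{remark}

We now turn briefly to the tests. Given a sample of size $n$, write $F_n(t)$
for the proportion of observations below $t$, and $H_n(t)$ for the proportion
of $k$-element subsamples whose ratio $R$ is below $t$. The statistics of
\cite{Vol} are
\[
I_n^{(k)}=\int_1^\infty\big(H_n(t)-F_n(t)\big)\,dF_n(t),\qquad
D_n^{(k)}=\sup_{t\ge1}|H_n(t)-F_n(t)| .
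\]
Their null laws do not depend on $\lambda$. Their asymptotics are governed by
the projections of the kernels, each computed in \cite{Vol} by a three-case
analysis. In the next two sections we recover both projections from the
decomposition behind \eqref{tail}.

\section{Integral statistic $I_n^{(k)}$}

Take $F(x)=1-1/x$ for $x\ge1$ and $F(x)=0$ otherwise. Fix $s,t\ge1$ and
condition on $X_k=s$. The event $\{X_i>t\max_{j\ne i}X_j\}$ has probability
$F^{k-1}(s/t)$ when $i=k$. When $i<k$, its probability is $1/t$ times its value
at $t=1$. At $t=1$ the $k$ probabilities add up to one. Hence
\begin{equation}\label{cond}
\P(R>t\mid X_k=s)=F^{k-1}(s/t)+\frac{1-F^{k-1}(s)}{t}.
\end{equation}

The projection associated with $I_n^{(k)}$ is
\[
\psi_k(s)=\frac{k}{k+1}\,\P(R<X_{k+1}\mid X_k=s)+\frac{\P(R<s)}{k+1}-\frac12 ,
\]
where $X_{k+1}$ is one more independent observation. Using $\P(R<s)=F(s)$ and
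integrating \eqref{cond} against $dt/t^2$, we find
\[
\psi_k(s)=\frac{kF^{k-1}(s)+2F(s)-1}{2(k+1)}
-\frac{k}{k+1}\int_1^s\Big(1-\frac ts\Big)^{k-1}\frac{dt}{t^2}.
\]
For example, $\psi_3(s)=\frac{9}{8s^2}+\frac{3\ln s}{2s}-\frac1s-\frac14$, in
agreement with \cite{Vol}.

\section{Kolmogorov-type statistic $D_n^{(k)}$}

For the same $F$, the projection associated with $H_n(t)-F_n(t)$ is
\[
\xi_k(s;t)=\P(R<t\mid X_k=s)-\frac1k\,{\bf 1}\{s<t\}-\frac{k-1}{k}F(t).
\]
Substituting \eqref{cond} gives the formula of \cite{Vol} directly:
\[
\xi_k(s;t)=\frac1t\Big(F^{k-1}(s)-\frac1k\Big)
-{\bf 1}\{s\ge t\}\Big(F^{k-1}(s/t)-\frac1k\Big).
\]

This statistic also shows the use of having Theorem \ref{main} without
\eqref{nbu}. Let the sample come from any continuous d.f.\ $F\notin\cal P$ on
$[1,\infty)$. By the theorem, $\P(R<t)\ne F(t)$ for some $t\ge1$. The strong
law for $U$-statistics with bounded kernels gives
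$H_n(t)-F_n(t)\to\P(R<t)-F(t)$ a.s., so $\liminf D_n^{(k)}>0$ a.s. Under $H_0$
both $H_n$ and $F_n$ converge a.s.\ to the continuous d.f.\ $F$ at all rational
points, hence uniformly, and $D_n^{(k)}\to0$. The test is therefore consistent
against every such alternative.

\section{Conclusion}

The characterization of the Pareto family by the ratio of the two largest
observations follows from the mean value identity \eqref{mean}, a bound
obtained by integrating it, and a variance estimate. The argument applies to
every $k\ge2$ and every continuous d.f. The decomposition with which it begins
also yields the projections needed for both tests.

\end{document}
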